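# Sharp finite-sample L₁ bounds for the gamma kernel density estimator, with companion bounds for smoothed histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the mean integrated absolute error of the gamma kernel estimator for every density on $[0,\infty)$, every sample size and every bandwidth. The bound has a variance term, a bias term and no remainder, and both of its constants are optimal. The variance constant comes from a Poisson shot noise and strictly exceeds the Gaussian constant $\sqrt{2/\pi}$ of the asymptotic theory. We determine the exact asymptotic maximal risk over classes on which the two terms are bounded. We also expand the risk, without any tail condition, when $(xf)'$ has bounded variation. Remainder-free bounds are obtained for the smoothed histogram, with an optimal bias constant, and for standard nonnegative symmetric kernels, with both constants optimal.

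*Key words and phrases:* Gamma kernel, Smoothed histogram, L₁ error, Finite-sample inequality, Shot noise, Maximal risk.

*MSC 2020:* Primary 62G07; secondary 62G20, 60E15.

## 1 Introduction

Consider an iid sample from a density $f$ on the half-line. The gamma kernel estimator of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980) estimate $f$ without putting weight on negative values. Bouezmarni, Mesfioui and Rolin (2003, Theorem 3.1), referred to below as BMR, studied their L₁ error $J_{hn}$. For a fixed, compactly supported, twice continuously differentiable density, they expanded $E(J_{hn})$ and deduced that

$$E(J_{hn})\le \sqrt{2/\pi}\;n^{-1/2}h^{-1/4}A(f)+hV(f)+o\big(h+n^{-1/2}h^{-1/4}\big). \tag{1}$$

Here $A$ and $V$ are the variance and bias functionals defined in Section 2. Optimizing $h$ gives the asymptotic bound $C^*A^{4/5}V^{1/5}n^{-2/5}$, with $C^*=5(8\pi)^{-2/5}=1.3768\ldots$ The remainder in (1) depends on $f$ in an unspecified way, so (1) gives no guarantee at any particular sample size.

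The method behind (1) is that of Devroye and Penrod (1984) and Devroye and Györfi (1985) for the standard kernel. For that kernel, Hall and Wand (1988) and Holmström and Klemelä (1992) allow unbounded supports under moment conditions. Expansions for beta and Dirichlet kernels are due to Bouezmarni and Rolin (2003) and Ouimet and Tolosana-Delgado (2022). The closest recent work is Ouimet (2026), who obtains uniform rates for the gamma kernel over compactly supported Hölder classes, with unspecified constants. For convolution kernels, Datta (1992) gives finite-sample L₁ bounds for densities of bounded variation, and Hjort and Ushakov (1999) give finite-sample bounds for squared error.

Our main result is that the gamma kernel estimator satisfies

$$E(J_{hn})\le c_*\,n^{-1/2}h^{-1/4}A(f)+hV(f)\qquad\text{for all } n,\ h \text{ and } f,$$

and that neither coefficient can be lowered. The constant $c_*$ is the maximum of an explicit function of one variable, and $c_*>\sqrt{2/\pi}$. In particular, (1) becomes false if its remainder is simply deleted. The inequality follows from a finer one, which also yields (1) on the whole half-line. The proof rests on an exact cancellation: after Poissonization, the first-order variation of $f$ around a point contributes nothing to the risk there.

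Section 2 introduces the estimators and the constant $c_*$. Section 3 treats the gamma kernel: the inequality, the expansion of the risk, and the exact maximal risk, from which optimality follows. Section 4 deals with the smoothed histogram and the standard kernel.

## 2 The estimators and their error functionals

Let $X_1,\dots,X_n$ be iid with density $f$, and let $h>0$. Both estimators have the form

$$\hat f(x)=\frac1n\sum_{i=1}^nK_x(X_i),\qquad x>0. \tag{2}$$

For the gamma kernel estimator,

$$K_x(t)=\frac{t^{x/h}e^{-t/h}}{h^{x/h+1}\Gamma(x/h+1)},\qquad t>0 .$$

For the smoothed histogram, $K_x(t)=h^{-1}p_j(x/h)$ when $jh<t\le (j+1)h$, where $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Until Section 4, $K_x$ is the gamma kernel. We write

$$J_{hn}=\int_0^\infty|\hat f-f|,\qquad R(x)=E|\hat f(x)-f(x)|,\qquad b(x)=E\hat f(x)-f(x),$$

$$s=n^{-1/2}h^{-1/4},\qquad w=w(x)=\sqrt{2\pi hx}.$$

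Stirling's inequality gives $K_x(t)\le K_x(x)\le 1/w$. Asymptotic statements refer to sequences of pairs $(n,h)$ such that

$$h\to0\quad\text{and}\quad n\sqrt h\to\infty. \tag{3}$$

The variance functional is

$$A(f)=\int_0^\infty\alpha(x)\,dx,\qquad \alpha(x)=\Big(\frac{f(x)}{2\sqrt{\pi x}}\Big)^{1/2}.$$

Put $g(x)=xf(x)$, and let $\mu=g''/2$ in the sense of distributions on $(0,\infty)$. The bias functional $V(f)$ is the total variation $\|\mu\|$ if $\mu$ is a finite measure, and is $\infty$ otherwise. In the finite case we write $\mu=\beta\,dx+\mu_{\rm sing}$ for the Lebesgue decomposition. For smooth $f$ we have $\beta=f'+xf''/2$ and $V(f)=\int|\beta|$, as in BMR. Finally,

$$B(f)=A(f)^{4/5}V(f)^{1/5},$$

which is invariant under changes of scale.

If $V(f)<\infty$, then $g'$ has a right-continuous version of bounded variation. Integrability of $g(x)/x$ forces $g(0+)=0$ and $g'(\infty)=0$. Hence $|g'|\le2V(f)$, and $f$ is continuous, bounded by $2V(f)$, and tends to zero at infinity.

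### 2.1 Preliminaries

Let $Z$ be standard normal and $c_0=E|Z|=\sqrt{2/\pi}$. We use the following consequence of Goldstein (2010, Theorem 1.1). If $\xi_1,\dots,\xi_k$ are independent and centered, with total variance $\sigma^2>0$, then for every real $a$,

$$\Big|E\big|\textstyle\sum_i\xi_i+a\big|-E|\sigma Z+a|\Big|\le\sigma^{-2}\sum_iE|\xi_i|^3. \tag{4}$$

For an integrable function $k\ge0$, let $S(k,m)=\sum_ik(T_i)$, where the $T_i$ form a Poisson process of rate $m$ on the line. The shot noise $S_m=S(e^{-\pi t^2},m)$ has $j$-th cumulant $m/\sqrt j$. Define

$$\Lambda(m)=E|S_m-m|,\qquad c(m)=\frac{\Lambda(m)}{(m/\sqrt2)^{1/2}},\qquad c_*=\sup_{m>0}c(m),$$

with $c(0)=0$. Thus $c(m)$ is the ratio of the mean absolute deviation of $S_m$ to its standard deviation.

**Lemma 2.1**

(i) *The ratio $\Lambda(m)/\min(m,\sqrt m)$ is bounded above and below by positive constants.*

(ii) *$|\Lambda(m)-c_0(m/\sqrt2)^{1/2}|\le\sqrt{2/3}$. In particular, $c(m)\to c_0$ as $m\to\infty$.*

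(iii) *The supremum $c_*$ is attained at some $m_*\in(0,\infty)$, and $c_0=0.7978\ldots<0.802<c_*<1$.*

**Proof.** (i) Let $X=S_m-m$. Then $EX^2=m/\sqrt2$ and $EX^4=(m+3m^2)/2$. We have $E|X|\le\min(2m,\sqrt m)$, and Hölder's inequality gives $E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}$.

(ii) Write $X$ as a sum of $k$ independent copies of $\xi=S_{m/k}-m/k$. Since $\xi\ge-m/k$, we have $E|\xi|^3\le m/(k\sqrt3)+2(m/k)^3$. Apply (4) and let $k\to\infty$.

(iii) Let $\Omega$ be the event that no Poisson point lies in $|t|<\pi^{-1/2}$. By independence of the points outside that interval,

$$\Lambda(m)=2E(m-S_m)_+\ge2E[(m-S_m)1_\Omega]=2m\,\mathrm{erf}(1)\,e^{-2m/\sqrt\pi}.$$

At $m=1/e$ this gives

$$c(1/e)\ge2^{5/4}e^{-1/2}\,\mathrm{erf}(1)\,e^{-2/(e\sqrt\pi)}=0.8026\ldots$$

Superposition gives $|\Lambda(m)-\Lambda(m')|\le2|m-m'|$, so $c$ is continuous. Its limits at $0$ and $\infty$ are $0$ and $c_0$, so the supremum is attained. It is less than $1$ because $|S_{m_*}-m_*|$ is not constant. ∎

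The effective number of observations near $x$ is $m(x)=nw(x)f(x)$. We set

$$u(x)=\frac{\Lambda(m(x))}{nw(x)}=s\,\alpha(x)\,c(m(x)),\qquad U=\int_0^\infty u(x)\,dx .$$

Since $u\le2f$, the quantity $U$ is finite for every density.

## 3 L₁ bounds for the gamma kernel

**Theorem 3.1** *Let $\hat f$ be the gamma kernel estimator. For every density $f$ on $[0,\infty)$, every $n\ge1$ and every $h>0$,*

$$E(J_{hn})\le U+hV(f)\le c_*\,n^{-1/2}h^{-1/4}A(f)+hV(f). \tag{5}$$

*If $B(f)<\infty$, the bandwidth $h=\{c_*A(f)/(4V(f))\}^{4/5}n^{-2/5}$ gives, for every $n$,*

$$E(J_{hn})\le C^\sharp B(f)\,n^{-2/5},\qquad C^\sharp=5\,(c_*/4)^{4/5}. \tag{6}$$

*If $f$ vanishes outside $[0,M]$, then also, for every $n$ and $h$,*

$$E(J_{hn})\le\sqrt{\frac2\pi}\;n^{-1/2}h^{-1/4}A(f)+hV(f)+\frac2n\sqrt{\frac{M}{3\pi h}}. \tag{7}$$

By Lemma 2.1, $C^*<1.382<C^\sharp<1.650$. For $h$ of order $n^{-2/5}$, (7) replaces the $o(n^{-2/5})$ in (1) by an explicit term of order $n^{-4/5}$.

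For a fixed density with $A(f)<\infty$, dominated convergence gives $U\sim c_0sA(f)$ under (3). Thus (5) also yields (1), and the asymptotic constant $C^*$, for every density with $B(f)<\infty$.

The proof uses four lemmas. The first is a form of the standard interpolation formula for infinitely divisible laws; see Houdré, Pérez-Abreu and Surgailis (1998). For a measure $\nu$ on $(0,\infty)$ with $\int y\,d\nu<\infty$, let $\Sigma_\nu$ be the sum of the points of a Poisson process with intensity $\nu$.

**Lemma 3.1** *For two such measures $\nu_0,\nu_1$ and a real $a$, there is a convex, 1-Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ such that*

$$E|\Sigma_{\nu_1}-a|-E|\Sigma_{\nu_0}-a|=\int\varphi\,d\nu_1-\int\varphi\,d\nu_0 .$$

**Proof.** Put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ and

$$\varphi(y)=\int_0^1E\big(|\Sigma_{\nu_\theta}+y-a|-|\Sigma_{\nu_\theta}-a|\big)\,d\theta .$$

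This function is convex, 1-Lipschitz and zero at the origin. For finite measures, the identity follows by differentiating in $\theta$ the series

$$E|\Sigma_{\nu_\theta}-a|=e^{-\|\nu_\theta\|}\sum_{k\ge0}\frac1{k!}\int|y_1+\dots+y_k-a|\,d\nu_\theta^{\otimes k}.$$

In general, delete the points smaller than $\varepsilon$. This changes each $\Sigma_{\nu_\theta}$ by at most $\int_0^\varepsilon y\,d(\nu_0+\nu_1)$ in mean. The corresponding functions $\varphi_\varepsilon$ converge pointwise to $\varphi$ and satisfy $|\varphi_\varepsilon(y)|\le y$. Dominated convergence completes the proof. ∎

The second lemma says that the gamma kernel is more spread out than its Gaussian approximation, even at the boundary.

**Lemma 3.2** *If $\varphi$ is convex and Lipschitz on $[0,\infty)$ with $\varphi(0)=0$, then for all $x,h>0$,*

$$\int_0^\infty\varphi(K_x(t))\,dt\le\int_{-\infty}^\infty\varphi\big(w^{-1}e^{-\pi t^2/w^2}\big)\,dt .$$

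**Proof.** Let $L(r)$ and $L_0(r)$ be the lengths of the sets where the gamma and Gaussian kernels exceed $r$. Both have integral one over $(0,\infty)$, and $L_0(r)^2=8hx\log(1/(wr))$ for $r<1/w$.

For $\tau>0$, let $z_-<1<z_+$ solve $z-1-\log z=\tau$, and put $W(\tau)=z_+-z_-$. Then

$$W'=\frac{z_+}{z_+-1}+\frac{z_-}{1-z_-}=\frac1{z_+-1}+\frac1{1-z_-}\ge\frac4W,$$

so $(W^2)'\ge8$. At the level $r=K_x(x)e^{-x\tau/h}$ we have $L(r)=xW(\tau)$. The derivative of $L^2$ with respect to $\log(1/r)$ is therefore at least $8hx$.

It follows that $L^2-L_0^2$ is nonincreasing on $(0,K_x(x))$, and $L=0$ beyond this interval. Hence there is an $r_0$ with $L\ge L_0$ below $r_0$ and $L\le L_0$ above it. The left side of the claim minus the right side equals

$$\int_0^\infty\{\varphi'(r)-\varphi'(r_0)\}\{L(r)-L_0(r)\}\,dr\le0,$$

where $\varphi'$ is the right derivative. ∎

Next, let $G_x$ be a gamma variable with shape $x/h$ and scale $h$. It has mean $x$, variance $hx$ and density $xK_x(t)/t$. For a finite signed measure $\rho$ on $(0,\infty)$, define

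$$Q(x,y)=\frac2{hx}\big\{E(G_x-y)_+-(x-y)_+\big\}\ge0,\qquad T_h\rho(x)=\int Q(x,y)\,\rho(dy).$$

**Lemma 3.3**

(i) *For all $t,y,h>0$, we have $\int_0^\infty K_x(t)\,dx\le1$ and $\int_0^\infty Q(x,y)\,dx\le1$.*

(ii) *As $h\to0$, $T_h\rho(x)\,dx$ converges weakly to $\rho$. If $\rho$ has a density, then $T_h\rho$ converges to that density in L₁.*

**Proof.** (i) By scaling, take $h=1$. The identity $K_x(t)=P(G_x\le t)-P(G_{x+1}\le t)$ gives

$$\int_0^\infty K_x(t)\,dx=\int_0^1P(G_x\le t)\,dx\le1 .$$

Let $q(y)=\int Q(x,y)\,dx$. By Frullani's integral,

$$\int_0^\infty e^{-\theta y}q(y)\,dy=\frac2{\theta^2}\int_0^\infty\frac{(1+\theta)^{-x}-e^{-\theta x}}x\,dx=\frac2{\theta^2}\log\frac\theta{\log(1+\theta)} . \tag{8}$$

In particular, $q$ is locally integrable. For a smooth $\chi\ge0$ with compact support in $(0,\infty)$,

$$\int\chi''q=2\int_0^\infty\frac{E\chi(G_x)-\chi(x)}x\,dx=2\int_0^\infty\frac{\chi(t)}t\Big(\int_0^\infty K_x(t)\,dx-1\Big)dt\le0 .$$

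So $q$ agrees almost everywhere with a nonnegative concave function on $(0,\infty)$, and such a function is nondecreasing. Its limit at infinity is $1$, because (8) is asymptotic to $1/\theta$ as $\theta\to0$. Thus $q\le1$ almost everywhere. Since $Q$ is continuous in $y$, Fatou's lemma extends the bound to every $y$.

(ii) Fix $y>0$. By the central limit theorem and uniform integrability,

$$\sqrt{hy}\;Q\big(y+z\sqrt{hy},\,y\big)\to2E(Z-|z|)_+ .$$

The limit has integral one in $z$. Fatou's lemma and (i) show that $Q(x,y)\,dx$ converges weakly to the unit mass at $y$. Integrating against $\rho$ proves the first claim.

For fixed $x$, the moments of $G_x$ give $\int Q(x,y)\,dy=1$ and $\int(y-x)^2Q(x,y)\,dy=hx/2+h^2$. If $\rho$ has a nonnegative, continuous, compactly supported density, then $T_h\rho$ therefore converges to it pointwise. By (i) and Scheffé's lemma, it converges in L₁. The general case follows by approximation, using (i). ∎

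We now compare $R(x)$ with two Poisson risks. Let $R^P(x)$ be the risk at $x$ when the sample in (2) is replaced by a Poisson process with intensity $nf(t)\,dt$, the factor $1/n$ being kept. Let $R^0(x)$ be the same risk for the constant intensity $nf(x)\,dt$.

**Lemma 3.4** *Suppose that $V(f)<\infty$. For all $n$, $h$ and $x$:*

(a) *$R(x)\le R^P(x)$, and $\int(R^P-R)\le n^{-1/2}$;*

(b) *$|R^P(x)-R^0(x)|\le hT_h|\mu|(x)$, and $b(x)=hT_h\mu(x)$;*

(c) *$\{1-\omega(x/h)\}\,u(x)\le R^0(x)\le u(x)$, where $\omega$ is a universal function tending to zero at infinity.*

**Proof.** (a) The first inequality is the classical convex ordering of a sum and its compound Poisson version (Bühlmann et al., 1977). The variables $Y_i=K_x(X_i)/n$ are iid and nonnegative. For convex $\Phi$ and $y,y'\ge0$,

$$\Phi(z+y+y')-\Phi(z+y)-\Phi(z+y')+\Phi(z)\ge0 .$$

Hence $k\mapsto E|Y_1+\dots+Y_k-f(x)|$ is a convex sequence. Apply Jensen's inequality to an independent Poisson variable $N$ with mean $n$.

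The same coupling gives $R^P(x)-R(x)\le n^{-1}E|N-n|\,E\hat f(x)$. Now use $E|N-n|\le\sqrt n$ and $\int E\hat f\le1$, which follows from Lemma 3.3(i).

(b) Apply Lemma 3.1, with $a=f(x)$, to the images of the two intensities under $t\mapsto K_x(t)/n$. This gives

$$R^P(x)-R^0(x)=\int_0^\infty n\,\varphi\big(K_x(t)/n\big)\{f(t)-f(x)\}\,dt . \tag{9}$$

With $\Delta(t)=g(t)-g(x)-g'(x)(t-x)$, we have

$$f(t)-f(x)=\{g'(x)-f(x)\}\Big(1-\frac xt\Big)+\frac{\Delta(t)}t .$$

The first term contributes nothing to (9). Indeed, $1-x/t=-hK_x'(t)/K_x(t)$, and $K_x$ vanishes at $0$ and at $\infty$. With $\Psi(r)=\int_0^r\varphi(y/n)\,dy/y$, it follows that

$$\int_0^\infty\varphi\big(K_x(t)/n\big)\Big(1-\frac xt\Big)dt=-h\big[\Psi(K_x(t))\big]_{t=0}^{t=\infty}=0 . \tag{10}$$

All these integrals converge absolutely, since $|\varphi(y)|\le y$. Therefore

$$|R^P(x)-R^0(x)|\le\int_0^\infty K_x(t)\frac{|\Delta(t)|}t\,dt=\frac{E|\Delta(G_x)|}x .$$

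Taylor's formula reads

$$\Delta(t)=2\int\big\{(t-y)_+-(x-y)_+-1_{\{y\le x\}}(t-x)\big\}\,\mu(dy),$$

and the expression in braces is nonnegative. Since $EG_x=x$, we obtain $E|\Delta(G_x)|/x\le hT_h|\mu|(x)$. The same computation with $\varphi(y)=y$ gives $b(x)=E\Delta(G_x)/x=hT_h\mu(x)$.

(c) The quantity $u(x)$ is what $R^0(x)$ becomes when $K_x$ is replaced by $w^{-1}e^{-\pi t^2/w^2}$ on the whole line. Lemmas 3.1 and 3.2 therefore give $R^0(x)\le u(x)$.

For the lower bound, put $k(z)=wK_x(x+wz)$, extended by zero. This density depends only on $x/h$ and is bounded by $1$. By Stirling's formula it tends pointwise to $e^{-\pi z^2}$ as $x/h\to\infty$. Hence $d=k-e^{-\pi z^2}$ tends to zero in L₁ and in L₂.

With $m=m(x)$, we have $nwR^0(x)=E|S(k,m)-m|$. Using the same Poisson process for both kernels,

$$|nwR^0(x)-\Lambda(m)|\le\min\big(2m\|d\|_1,\ \sqrt m\,\|d\|_2\big).$$

The claim follows from Lemma 2.1(i). ∎

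### 3.1 Proof of Theorem 3.1

We may assume that $V(f)<\infty$. By Lemma 3.4,

$$R(x)\le u(x)+hT_h|\mu|(x).$$

Integrating and using Lemma 3.3(i) gives the first inequality in (5). The second holds because $u\le c_*s\alpha$. Minimizing over $h$ gives (6). Finally, Lemma 2.1(ii) gives $u\le c_0s\alpha+\sqrt{2/3}/(nw)$, and $u=0$ wherever $f=0$. Integration over $[0,M]$ yields (7). ∎

### 3.2 Asymptotic behavior at a fixed density

The quantity $U$ also describes the risk itself, whatever the tail of $f$.

**Theorem 3.2** *Let $V(f)<\infty$. Under (3), the gamma kernel estimator satisfies*

$$E(J_{hn})=U+\int_0^\infty\big\{E|s\alpha Z+h\beta|-c_0s\alpha\big\}\,dx+h\|\mu_{\rm sing}\|+o(U+h). \tag{11}$$

*If $A(f)<\infty$, this becomes*

$$E(J_{hn})=\int_0^\infty E|s\alpha Z+h\beta|\,dx+h\|\mu_{\rm sing}\|+o(s+h). \tag{12}$$

*If $A(f)=\infty$, then $E(J_{hn})\sim U+hV(f)$.*

The integral in (12) is the leading term $J(h,n)$ of BMR. Their expansion is recovered for $f\in C^2([0,M])$ with $f(M)=f'(M)=0$. These endpoint conditions matter. A corner at $M$ creates an atom of $\mu$, and a jump creates a bias of order $\sqrt h$ (Ouimet, 2026, Remark 2).

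**Proof.** Fatou's lemma gives $\liminf U/s\ge c_0A(f)>0$. Hence $s=O(U)$ and $n^{-1/2}=o(U)$. By Lemma 3.4(c),

$$0\le\int(u-R^0)\le s\int_0^{\sqrt h}\alpha+U\sup_{z\ge h^{-1/2}}\omega(z)=o(U).$$

Let $I\subset(0,\infty)$ be a compact interval whose endpoints are not atoms of $\mu$. Lemmas 3.3 and 3.4 give

$$\int_{I^c}|R-u|\le h|\mu|(I^c)+o(U+h).$$

The integrand in (11) lies between $0$ and $h|\beta|$. So the second and third terms of (11) together receive at most $h|\mu|(I^c)$ from $I^c$. Since $|\mu|(I^c)$ can be made arbitrarily small, it suffices to prove the version of (11) restricted to $I$.

On $I$, Lemma 2.1(ii) gives $u=c_0s\alpha+O(s^2)$. Let $\sigma^2(x)$ be the variance of $\hat f(x)$. With $k$ as in the proof of Lemma 3.4,

$$n\sigma^2(x)=w^{-1}\int k(z)^2f(x+wz)\,dz-\{E\hat f(x)\}^2 .$$

Since $f$ is bounded and continuous, $\sigma/s\to\alpha$ boundedly on $I$. The centered summands of $\hat f(x)$ are bounded by $1/(nw)=O(s^2)$. By (4) and Lemmas 3.3(ii) and 3.4(b),

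$$\int_IR=\int_IE\big|s\alpha Z+h\beta+hT_h\mu_{\rm sing}\big|\,dx+o(s+h).$$

Given $\varepsilon>0$, choose an open set $\mathcal O$ that carries $|\mu_{\rm sing}|$ and satisfies $\int_{\mathcal O\cap I}(\alpha+|\beta|)<\varepsilon$. Weak convergence gives $\int_{\mathcal O^c}T_h|\mu_{\rm sing}|\to0$. It also gives

$$\int_I|T_h\mu_{\rm sing}|\to|\mu_{\rm sing}|(I),$$

using $|T_h\mu_{\rm sing}|\le T_h|\mu_{\rm sing}|$ for the upper limit and lower semicontinuity of total variation for the lower limit.

For an integrable variable $X$ and a real $y$,

$$0\le E|X|+|y|-E|X+y|\le2\min(E|X|,|y|).$$

Apply this with $X=s\alpha Z+h\beta$ and $y=hT_h\mu_{\rm sing}$. The integral of the right side over $I$ is at most $2\varepsilon(s+h)+o(h)$. Hence

$$\int_IR=\int_IE|s\alpha Z+h\beta|\,dx+h|\mu_{\rm sing}|(I)+o(s+h),$$

which proves (11).

If $A(f)<\infty$, then $U\sim c_0sA(f)$, and (12) follows. If $A(f)=\infty$, then $s=o(U)$. The integral in (11) differs from $h\int|\beta|$ by at most $\int\min(c_0s\alpha,h|\beta|)$. Splitting into $I$ and $I^c$ shows that this is $o(U+h)$. ∎

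### 3.3 The maximal risk and optimality of the constants

Let $B_0$ be the infimum of $B(f)$ over all densities. For $a,v>0$, put

$$\mathcal F(a,v)=\{f:\ A(f)\le a,\ V(f)\le v\},\qquad a_0=(B_0^5/v)^{1/4}.$$

The class is empty if $a<a_0$. By scale invariance of $B$, it is nonempty if $a>a_0$.

**Theorem 3.3** *Let $a>a_0$, and set $\bar a=c_0a_0+c_*(a-a_0)$. Under (3), the gamma kernel estimator satisfies*

$$\sup_{f\in\mathcal F(a,v)}E(J_{hn})=\bar a\,s+vh+o(s+h). \tag{13}$$

*Moreover,*

$$\lim_{n\to\infty}n^{2/5}\inf_{h>0}\ \sup_{f\in\mathcal F(a,v)}E(J_{hn})=5\,(\bar a/4)^{4/5}v^{1/5}. \tag{14}$$

*Consequently, if $E(J_{hn})\le\lambda sA(f)+\lambda'hV(f)$ for all $n,h,f$, then $\lambda\ge c_*$ and $\lambda'\ge1$. Also, $C^\sharp$ is the smallest constant $C$ such that*

$$\inf_{h>0}\ \sup_{f\in\mathcal F(a,v)}E(J_{hn})\le Ca^{4/5}v^{1/5}n^{-2/5}\quad\text{for all } n,\ v \text{ and } a>a_0 .$$

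The formula for $\bar a$ reflects the shape of the least favorable densities. The bulk of the density uses at least $a_0$ of the budget $a$, and its fluctuations are Gaussian. The rest of the budget goes to a long, low tail on which $m(x)\approx m_*$. Since $\bar a>c_0a$, the BMR constant $C^*$ underestimates (14) on every one of these classes.

Call $f$ *triangular* if $xf(x)$ is a tent function: it vanishes outside some $[p,r]\subset[0,\infty)$ and at $p$ and $r$, and it is linear on each side of one interior peak. The next lemma reduces $B_0$ to a problem with two parameters, up to scale. Triangles play a similar extremal role for the standard kernel in Devroye and Penrod (1984).

**Lemma 3.5**

(i) *For a continuous $G$ on $[0,\infty)$ with $G(0)=0$, take nodes $0=x_0<\dots<x_k$, list the successive chord slopes, and append a $0$. Let $\mathcal N(G)$ be the supremum, over all choices of nodes, of the total variation of this list. Then $\mathcal N(G_+)\le\mathcal N(G)$. If $G(x)/x\to0$ at infinity, then $\mathcal N(G)=\|G''\|$.*

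(ii) *$B_0$ is the infimum of $B$ over triangular densities, and $B_0^5\ge1/(16\pi)$.*

**Proof.** (i) Without the appended zero, the supremum is the total variation of $G'$. When $G(x)/x\to0$, the appended zero is the limit of one more chord slope, so the supremum is unchanged.

Adding nodes cannot decrease the variation. We may therefore insert a zero of $G$ between any two consecutive nodes at which $G$ has opposite signs. A maximal run of nodes with $G<0$ then determines a block of slopes. This block begins with a negative slope, and it either ends with a positive slope or is followed by the appended zero.

A zero can thus be inserted in the block, or at its end, without changing the variation. Deleting the original terms of the block cannot increase the variation. Doing this for every block produces the list for $G_+$, up to repetitions.

(ii) Let $B(f)<\infty$. The function $(g-\varepsilon x)_+$ has compact support, lies below $g$, and has $\mathcal N\le2V(f)+\varepsilon$. Linear interpolation on a fine grid does not increase $\mathcal N$. By dominated convergence, it changes the corresponding mass and value of $A$ arbitrarily little. After normalizing and letting $\varepsilon\to0$, we see that it suffices to consider piecewise linear $g$ with compact support.

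Fix such a $g$. Consider the nonnegative, compactly supported, piecewise linear functions that vanish at $0$ and whose slope jumps occur only at knots of $g$, with the same signs as for $g$. They form a pointed polyhedral cone on which $V$ is linear. Hence $g$ is a finite sum of extreme elements $g_i=xf_i$, with $V(f)=\sum V(f_i)$.

The set $\{g_i>0\}$ is an interval, since otherwise its components would split $g_i$ within the cone. This interval contains only one knot of $g_i$. Otherwise, a small multiple of the hat function at one of these knots could be both added and subtracted within the cone. So each $f_i$ is triangular.

Let $B_1$ be the infimum of $B$ over triangular densities. By homogeneity, $\int f_i\le B_1^{-5/3}A(f_i)^{4/3}V(f_i)^{1/3}$. The reverse Minkowski inequality gives $\sum A(f_i)^2\le A(f)^2$. Summing and applying Hölder's inequality, we get $1\le B_1^{-5/3}A(f)^{4/3}V(f)^{1/3}$, that is, $B(f)\ge B_1$.

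Finally, write $V=V(f)$. Since $g$ is $2V$-Lipschitz and $g(0)=0$, we have $1\ge x^{-1}\int_0^xg\ge g(x)^2/(4Vx)$. This implies $f\le2(\pi V)^{1/4}\alpha$, and integration gives $16\pi VA(f)^4\ge1$. ∎

**Proof of Theorem 3.3.**

*Upper bound in (13).* Let $f\in\mathcal F(a,v)$ and $\varepsilon>0$. Put

$$\tilde f=\big(f-\min(\sqrt\varepsilon,\ \varepsilon x^{-1/2})\big)_+,\qquad H=\{x:\ \sqrt x\,f(x)>\varepsilon\}.$$

The concave function $\min(\sqrt\varepsilon\,x,\varepsilon\sqrt x)$ has $\mathcal N=\sqrt\varepsilon$, so Lemma 3.5(i) gives $V(\tilde f)\le v+\sqrt\varepsilon/2$. Bounding a minimum by a geometric mean gives $\int\tilde f\ge1-(2\sqrt\pi\,\varepsilon)^{1/2}a$. By the definition of $B_0$ and homogeneity,

$$A(\tilde f)^4\,V(\tilde f)\ge B_0^5\Big(\int\tilde f\Big)^3 .$$

Also, $\tilde f\le f\le2v$, and $\tilde f$ vanishes outside $H\cup(0,\varepsilon]$. It follows that $\int_H\alpha\ge a_0-\eta(\varepsilon)$, where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly over the class.

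On $H$ we have $m(x)\ge\sqrt{2\pi}\,\varepsilon/s^2\to\infty$. Hence, uniformly over the class,

$$U/s\le(c_0+o(1))\int_H\alpha+c_*\int_{H^c}\alpha\le c_*a-(c_*-c_0)\{a_0-\eta(\varepsilon)\}+o(1).$$

Apply (5) and let $\varepsilon\to0$.

*Lower bound in (13).* By Lemma 3.5 and scaling, there is a triangular density $f_0$ with $V(f_0)=v$ and with $a_1=A(f_0)<a$ as close to $a_0$ as we wish. Its measure $\mu_0$ is purely atomic. Fix $M$ beyond its support, a number $a_2\in(0,a-a_1)$, and a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $(1,2)$. Define

$$r(x)=m_*s^2(2\pi x)^{-1/2}\chi(x/L),\qquad\delta=\int r,\qquad f=(1-\delta)f_0+r .$$

The value $A(r)$ is a constant multiple of $s\sqrt L$. We can therefore choose $L$ of order $s^{-2}$ so that $A(r)\to a_2$. Then $\delta$ has exact order $s$, while $V(r)$ and $\sup r$ are $O(s^3)$. Hence $f\in\mathcal F(a,v)$ for large $n$. Since $n\delta\to\infty$, we may multiply $L$ by $1+o(1)$ to make $n'=n(1-\delta)$ an integer.

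On $(L,2L)$ we have $m(x)=m_*\chi(x/L)$. Lemma 3.3 gives

$$\int_L^{2L}T_h|\mu|\le\int_M^\infty T_h|\mu_0|+V(r)\to0 .$$

By Lemma 3.4(b) and (c),

$$\int_L^{2L}R^P\ge c_\chi a_2s-o(s+h),\qquad c_\chi=\frac{\int c(m_*\chi(z))\sqrt{\chi(z)/z}\,dz}{\int\sqrt{\chi(z)/z}\,dz}.$$

On $(0,M)$, write the Poisson process with intensity $nf$ as the superposition of processes with intensities $n'f_0$ and $nr$. The second one contributes at most $\sup r$ in mean to the estimate. Thus

$$R^P(x)\ge(1-\delta)R^P_{f_0,n'}(x)-O(s^3)\ge(1-\delta)R_{f_0,n'}(x)-O(s^3),$$

where the subscripts indicate the density and the sample size. Beyond $M$, the risk $R_{f_0,n'}$ equals $hT_h\mu_0$, whose integral there is $o(h)$. So (12), applied to $f_0$ with $\beta=0$, gives

$$\int_0^MR^P\ge c_0a_1s+vh-o(s+h).$$

Adding the two regions and using Lemma 3.4(a),

$$E(J_{hn})\ge(c_0a_1+c_\chi a_2)\,s+vh-o(s+h).$$

Now let $\chi\to1_{(1,2)}$, $a_2\to a-a_1$ and $a_1\to a_0$. Since $c_\chi\to c_*$, this proves (13).

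*Proof of (14).* The minimum of $\bar as+vh$ over $h$ is $5(\bar a/4)^{4/5}v^{1/5}n^{-2/5}$. It remains to show that nearly minimizing bandwidths satisfy (3). Along such bandwidths the risk at the fixed density $f_0$ tends to zero. This excludes three kinds of subsequence.

- If $h\to h_0\in(0,\infty)$, Fatou's lemma gives $\liminf\int_M^\infty E\hat f>0$.
- If $h\to\infty$, then $\hat f\le1/w\to0$ pointwise, and the risk has lower limit at least $1$.
- If $h\to0$ and $n\sqrt h$ is bounded, then $m(x)$ is bounded. By Lemma 2.1(i), $u$ is at least a positive constant times $f_0$. Lemmas 3.3(i) and 3.4 then keep the risk away from zero.

Thus (3) holds, and (14) follows from (13).

*Optimality.* In (13), taking $s=o(h)$ gives $\lambda'\ge1$, and taking $h=o(s)$ gives $\lambda\ge\bar a/a$. Since $\bar a/a\to c_*$ as $a\to\infty$, we get $\lambda\ge c_*$. The same limit in (14), together with (5), proves the assertion about $C^\sharp$. ∎

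## 4 L₁ bounds for generalized kernel estimates

Now let $K_x$ in (2) be any nonnegative kernel. The following inequality does not need a cancellation such as (10).

**Lemma 4.1** *For every density $f$ and all $n$ and $x$,*

$$|b(x)|\le R(x)\le|b(x)|+\Big(\frac{f(x)\sup_tK_x(t)}n\Big)^{1/2}.$$

**Proof.** The lower bound is Jensen's inequality. Write $Y=\hat f(x)$, $y=EY$, $f=f(x)$ and $\theta=\sup K_x/n$. Then $\operatorname{Var}Y\le\theta y$, which settles the case $y\le f$. If $y>f$, write

$$Y-f=(f/y)(Y-y)+(1-f/y)Y .$$

The mean absolute values of the two terms are at most $\sqrt{\theta f}$ and $y-f$. ∎

### 4.1 The smoothed histogram

For this estimator, put $\mu_H=(xf')'/2$. Let $V_H(f)=\|\mu_H\|$ if $\mu_H$ is a finite measure on $(0,\infty)$, and $V_H(f)=\infty$ otherwise. For smooth $f$, this is the BMR functional $\frac12\int|f'+xf''|$.

Let $N_x$ be Poisson with mean $x$, and let $\xi$ be independent and uniform on $(0,1)$. Define

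$$D(x)=E\log(N_x+\xi)-\log x,\qquad\kappa=\int_0^\infty D(x)_+\,dx .$$

**Theorem 4.1** *Let $\hat f$ be the smoothed histogram. For every density on $[0,\infty)$ and all $n$ and $h$,*

$$E(J_{hn})\le(2\pi/e)^{1/4}\,n^{-1/2}h^{-1/4}A(f)+4\kappa\,hV_H(f). \tag{15}$$

*Here $1/2\le\kappa\le1$, and the coefficient $4\kappa$ cannot be lowered, whatever the first coefficient.*

*Suppose in addition that $A(f)$ and $V_H(f)$ are finite, and that $xf'$ is absolutely continuous with limit $0$ at the origin. Then, with $\beta_H=(xf')'/2$, under (3),*

$$E(J_{hn})=\int_0^\infty E|s\alpha Z+h\beta_H|\,dx+o(s+h). \tag{16}$$

The mean of $\hat f$ is the Szász–Kantorovich operator applied to $f$. The order $h$ of its L₁ error, and the use of logarithms as extremal functions, come from the saturation theory of Kantorovich operators; see Maier (1978) and Totik (1983).

**Proof.** *Variance term.* The maximum of $\sqrt\lambda\,p_j(\lambda)$ over $\lambda$ is $\{(j+\frac12)/e\}^{j+1/2}/j!$. The ratio of the $j$-th maximum to the preceding one is $j^{-1}\exp\int_{j-1/2}^{j+1/2}\log t\,dt\le1$. This gives the known bound (Zeng and Zhao, 2001)

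$$p_j(\lambda)\le(2e\lambda)^{-1/2}. \tag{17}$$

Lemma 4.1 now yields $R\le|b|+(2\pi/e)^{1/4}s\alpha$.

*Bias term.* By scaling, take $h=1$. The operator $\mathcal Pf(x)=Ef(N_x+\xi)$ gives the mean of $\hat f$ and preserves integrals. Let $\ell_y(t)=(\log y-\log t)_+$. Jensen's inequality gives $\mathcal P\ell_y\ge\ell_y-D_+$, and so

$$\|\mathcal P\ell_y-\ell_y\|_1=2\int(\ell_y-\mathcal P\ell_y)_+\le2\kappa .$$

If $V_H(f)<\infty$, integrability of $f$ forces $xf'(x)\to0$ at infinity. Hence

$$f(t)-f(x)=2\int\{\ell_y(t)-\ell_y(x)\}\,\mu_H(dy).$$

The integrand is bounded by $|\log(t/x)|$, so Fubini's theorem applies. For general $h$ we obtain

$$\|b\|_1\le4\kappa hV_H(f), \tag{18}$$

and this also holds for signed integrable $f$. This proves (15).

For optimality, take $h=1$ and the density $f=\ell_y/y$. It has $A(f)<\infty$ and $V_H(f)=1/(2y)$. As $y\to\infty$, $\ell_y-\mathcal P\ell_y\to D$ pointwise. By Fatou's lemma and (18), $\|b\|_1/V_H(f)\to4\kappa$. Since $E(J_{hn})\ge\|b\|_1$, letting first $n$ and then $y$ tend to infinity proves the claim.

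*Size of $\kappa$.* Frullani's integral gives

$$D(x)=\int_0^\infty\Big\{e^{-xt}-e^{-x(1-e^{-t})}\frac{1-e^{-t}}t\Big\}\frac{dt}t .$$

Truncate the integral near zero, substitute $r=1-e^{-t}$ in the second term, and remove the truncation. The result is

$$D(x)=\int_1^\infty\frac{e^{-xr}}r\,dr+\int_0^1e^{-xr}\Big\{\frac1r-\frac r{(1-r)\log^2(1-r)}\Big\}dr .$$

The expression in braces is nonpositive, because $t\le2\sinh(t/2)$. Hence $\kappa\le\int_1^\infty r^{-2}dr=1$.

On the other hand, differentiation shows that $\int_0^xD=E\{N_x\log(N_x/x)-N_x+x\}$. The variable in braces is nonnegative and converges in law to $Z^2/2$ as $x\to\infty$. Fatou's lemma gives $\kappa\ge1/2$.

*Expansion.* Let $Y_x=h(N_{x/h}+\xi)$, so that $E\hat f(x)=Ef(Y_x)$. We have

$$E(Y_x-x)=h/2,\qquad E(Y_x-x)^2=hx+h^2/3,\qquad E(Y_x-x)^4=O(h^2x^2+h^4).$$

Suppose first that $f$ is smooth, constant near $0$, and zero beyond $M$. Taylor's formula gives $b/h\to\beta_H$ uniformly on $[0,M+1]$. Beyond $M+1$, the fourth moment bound gives $b(x)=O(h^2x^{-2})$. Thus $b/h\to\beta_H$ in L₁.

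Under the hypotheses of the theorem, $(xf')'$ is integrable with integral zero. So $f$ can be approximated in the seminorm $V_H$ by signed functions of the preceding kind. By (18), $b/h\to\beta_H$ in L₁ in this case too.

Fix $x>0$. The local limit theorem gives $\int K_x^2\sim(2\sqrt{\pi hx})^{-1}$. Also $\sup K_x=O(h^{-1/2})$, and

$$E|f(Y_x)-f(x)|\le2V_H(f)\,E|\log(Y_x/x)|\to0 .$$

Hence $\operatorname{Var}\hat f(x)/s^2\to\alpha(x)^2$, and (4) gives $R(x)-E|s\alpha(x)Z+b(x)|=o(s)$. Both terms of this difference lie between $|b|$ and $|b|+(2\pi/e)^{1/4}s\alpha$. Dominated convergence now gives (16). ∎

### 4.2 The standard kernel

Let $K$ be an even probability density with $\|K\|_2<\infty$ and $k_2=\int t^2K(t)\,dt<\infty$. Take $K_x(t)=h^{-1}K((t-x)/h)$, integrate the error over the whole line, and put

$$c_K=\sup_{m>0}\frac{E|S(K,m)-m|}{\sqrt m\,\|K\|_2}\le1 .$$

**Theorem 4.2** *For every density on the line whose second derivative is a finite measure, and for all $n$ and $h$,*

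$$E(J_{hn})\le\frac{c_K\|K\|_2}{\sqrt{nh}}\int\sqrt f+\frac{k_2h^2}2\,\|f''\| .$$

*Neither coefficient can be lowered.*

**Proof.** Lemma 3.4(a) and formula (9) hold unchanged. By symmetry, $\int\varphi(K_x(t)/n)(t-x)\,dt=0$, which takes the place of (10). Hence

$$\int|R^P-R^0|\le\iint K_x(t)\,|f(t)-f(x)-f'(x)(t-x)|\,dt\,dx\le\frac{k_2h^2}2\|f''\| .$$

Since $R^0(x)=(nh)^{-1}E|S(K,nhf(x))-nhf(x)|$, the inequality follows.

For optimality, let $f$ be smooth with compact support. Letting $n\to\infty$ and then $h\to0$ shows that the bias coefficient is optimal, since $\|b\|_1\sim k_2h^2\|f''\|/2$.

Next take $h=m/n$ with $m$ fixed. The preceding estimates show that

$$E(J_{hn})\to m^{-1}\int E|S(K,mf(x))-mf(x)|\,dx .$$

Let $f$ tend boundedly to $1_{[0,1]}$, with support in $[-1,2]$, and take the supremum over $m$. This shows that $c_K$ is optimal. ∎

**Example 1** Let $K$ be uniform on $[-1,1]$. With $\lambda=2m$, the ratio defining $c_K$ equals $E|N_\lambda-\lambda|/\sqrt\lambda=2\sqrt\lambda\,p_{\lfloor\lambda\rfloor}(\lambda)$. By (17), its maximum is $\sqrt{2/e}$, attained at $\lambda=1/2$. The sharp inequality is therefore

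$$E(J_{hn})\le\frac1{\sqrt{e\,nh}}\int\sqrt f+\frac{h^2}6\|f''\| .$$

## 5 Conclusion

For the gamma kernel estimator, the asymptotic upper bound of BMR has been replaced by an inequality with optimal constants that holds for all densities, sample sizes and bandwidths. The same comparison gives the exact asymptotic maximal risk on $\mathcal F(a,v)$ for $a>a_0$, and the asymptotic risk at every density with $V(f)<\infty$.

Three points are left open. The constant $c_*$ is identified exactly, but the only numerical enclosure proved here is $0.802<c_*<1$. The optimality of $C^\sharp$ concerns one bandwidth per class, and we have not determined the best uniform constant when the bandwidth may depend on the whole density. For the smoothed histogram, we do not claim that the variance coefficient in (15) is optimal.
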